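\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}[theorem]{DEFINITION}
\newtheorem{lemma}[theorem]{LEMMA}
\newtheorem{corollary}[theorem]{COROLLARY}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Estimation of Graph Features Beyond the Square-Root Rate\\ Using Overlaps of Neighbor Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Features of a large social network are usually estimated by a random walk that pays for each neighbor list it downloads. When a list also shows the degrees and properties of the neighbors, Hasegawa, Hironaka and Shudo gave an estimator that uses them and converges almost surely. Like earlier estimators, it generally needs order $\eps^{-2}$ queries for error $\eps$. We show that the same information can lower this exponent. Our estimator combines $k$ independent walks by inclusion--exclusion over their neighbor lists. On every graph it reaches error $\eps$ with $O(k^4\trel R_k\,\eps^{-2/k})$ queries after burn-in, where $\trel$ is the relaxation time and $R_k$ is the $L^k$ norm of the two-step transition density. On $d$-regular graphs in which two nodes have $O(1)$ common neighbors, two walks need $O(\trel\sqrt n/(d\eps))$ queries after burn-in. We prove that the exponent $2/k$ is optimal, and that in an explicit range of parameters no adaptive crawler improves the bound by more than a factor depending only on $k$.
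\end{abstract}

\section{Introduction}
The operator of an online social network (OSN) rarely releases its graph. An analyst who wants the fraction of bots, or the average degree, must work from a small number of neighbor lists obtained through an API. The standard tool is a random walk whose samples are reweighted by degree~\cite{gjoka,lee}.

The cost of this approach is well understood when a query shows only the property of the queried node. Chierichetti and Haddadan~\cite{ch} proved that the average of a bounded property can be estimated within $\eps$ using $O(\tmix\bar d\,\eps^{-2})$ queries, where $\tmix$ is the mixing time and $\bar d$ the average degree. They also proved a matching worst-case lower bound.

Many APIs show more: each entry of a neighbor list carries that neighbor's degree and properties. Wang et al.~\cite{wang} and Hasegawa, Hironaka and Shudo~\cite{hhs} add these entries to the sample. The main theorem of~\cite{hhs} states that the resulting estimator converges almost surely, and both papers report lower errors in experiments. These estimators are still ratios of ergodic averages, so their error generally decays like the inverse square root of the length of the walk.

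In this study we also use the fact that the same node appears in several lists. With two walks, our estimator is
\[
(\text{estimate from walk 1})+(\text{estimate from walk 2})-(\text{estimate from nodes listed by both}).
\]
The first-order errors cancel. With $k$ walks, all errors of order below $k$ cancel. Theorem~\ref{thm:main} gives an explicit finite-sample guarantee with $\eps^{-2/k}$ in place of $\eps^{-2}$, for every graph and every feature. The case $k=1$ already gives the upper bound of~\cite{ch} in our model. Larger $k$ can save a polynomial factor while the downloaded lists still contain a vanishing fraction of the nodes. Theorems~\ref{thm:lower} and~\ref{thm:exp} give matching lower bounds for arbitrary crawlers.

\section{Preliminaries}
This section fixes the notation and the query model, and recalls the facts about random walks that we use.

\subsection{Definitions and Notations}
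Let $G=(V,E)$ be a weakly connected directed graph without loops, with $n\ge2$ nodes. Let $m(u,v)\in\{0,1,2\}$ count the edges between $u$ and $v$ in either direction. Put
\[
d(v)=\sum_u m(u,v),\qquad M=\sum_v d(v),\qquad \bar d=\frac Mn,\qquad \kappa=\frac{\bar d}{\min_v d(v)}.
\]
We write $\av h=\frac1n\sum_v h(v)$ and $[k]=\{1,\dots,k\}$. The feature to be estimated is $\mu=\av f$ for a property $f:V\to\mathbb R$. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite.

\subsection{Model}
We use the model of~\cite{hhs}. A crawler starts from a seed node and may query any node that it has seen. A query costs 1. It returns all in- and out-neighbors of the node, with their in-degrees, out-degrees and values of $f$. It also returns these data for the node itself.

An undirected graph is treated as a directed graph with every edge mutual. In undirected examples we use the usual degrees. Halving all multiplicities changes neither $\kappa$ nor the random walk.

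\subsection{Markov Chain Basics}
The simple random walk has transition matrix $P(u,v)=m(u,v)/d(u)$ and is reversible with respect to $\pi(v)=d(v)/M$. Let $\lambda_2$ be the second largest eigenvalue of $P$, and let $\trel=1/(1-\lambda_2)$. The lazy walk has matrix $(I+P)/2$. Let $\tmix$ be its mixing time to total variation distance $1/4$ from the worst start. Then $\trel=O(\tmix)$. The following facts are standard~\cite{lp,mt}.

\begin{theorem}\label{thm:basic}
Let $(X_s)$ be the lazy walk, let $h:V\to\mathbb R$, and let $\bar h_\ell=\frac1\ell\sum_{s=0}^{\ell-1}h(X_s)$.
\begin{enumerate}
\item[(a)] After at least $i\,\tmix$ steps, the law of the walk is within $2^{-i}$ of $\pi$ in total variation.
\item[(b)] If $X_0\sim\pi$, then $\Var(\bar h_\ell)\le(4\trel/\ell)\sum_u\pi(u)h(u)^2$.
\item[(c)] From any start, $\bar h_\ell-\sum_u\pi(u)h(u)=O(\sqrt{\log\log\ell/\ell})$ almost surely.
\end{enumerate}
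\end{theorem}
Part (b) follows by summing the autocorrelations, which are at most $(1-1/(2\trel))^i$ at lag $i$. Part (c) follows from the law of the iterated logarithm.

\subsection{Random Walk Sampling}
While the walk of~\cite{hhs} stays at $u$, it samples on average $\alpha/(1-\alpha)$ random neighbors of $u$, where $\alpha\in[0,1)$ is a parameter. A sampled node $v$ receives weight $1/d(v)$. The expected weight given to $v$ in this way is proportional to $P(u,v)/d(v)$. Using these expected weights directly gives the estimator of Wang et al.~\cite{wang}, which is our building block.

\section{Proposed Method}
We first describe the estimator. We then identify the kernel that controls its error and state the main theorem.

\subsection{Inclusion--Exclusion over Neighbor Lists}
Algorithm~\ref{alg} forms one weighted mean for each nonempty set of walks and adds these means with alternating signs. It makes at most $k(\ell_0+\ell)$ queries. The weight $y_j(v)$ vanishes unless $v$ appears in a list downloaded by walk $j$, so every sum can be computed from the answers. The formula uses neither $n$ nor $M$. A ratio with denominator zero is read as zero.

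\begin{algorithm}[h]
\caption{Overlap estimator of order $k$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE seed node, order $k$, burn-in $\ell_0$, length $\ell$
\FOR{$j\in[k]$, independently}
\STATE Run a lazy walk $X_{j,0},\dots,X_{j,\ell_0+\ell-1}$ from the seed, querying each visited node
\STATE $y_j(v)\leftarrow\sum_{s=\ell_0}^{\ell_0+\ell-1}P(X_{j,s},v)/d(v)$
\ENDFOR
\FOR{each nonempty $J\subseteq[k]$}
\STATE $\hat\mu_J\leftarrow\sum_v f(v)\prod_{j\in J}y_j(v)\Big/\sum_v\prod_{j\in J}y_j(v)$
\ENDFOR
\RETURN $\hat\mu=\sum_{\emptyset\ne J\subseteq[k]}(-1)^{|J|+1}\hat\mu_J$
\end{algorithmic}
\end{algorithm}

For the analysis, put $Y_j=(M/\ell)\,y_j$ and $Z_j=Y_j-1$. Replacing $y_j$ by $Y_j$ leaves each $\hat\mu_J$ unchanged. For a stationary walk, $\mathbb E\,Y_j(v)=1$. The signs are suggested by the identity
\[
\sum_{\emptyset\ne J\subseteq[k]}(-1)^{|J|+1}\prod_{j\in J}Y_j(v)=1-\prod_{j=1}^k\bigl(1-Y_j(v)\bigr).
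\]
The combined weight of $v$ differs from the ideal weight 1 by a product of $k$ independent centered errors. We cannot use this weight directly, because $M$ is unknown. The next lemma shows that the cancellation survives when each term is normalized separately. For $B\subseteq[k]$, define
\[
a_B=\Bigl\langle(f-\mu)\prod_{j\in B}Z_j\Bigr\rangle,\qquad c_B=\Bigl\langle\prod_{j\in B}Z_j\Bigr\rangle .
\]

\begin{lemma}\label{lem:cancel}
Let $0<\theta\le1/(8k)$. If $|a_B|\le\theta^{|B|}$ and $|c_B|\le\theta^{|B|}$ for every nonempty $B\subseteq[k]$, then $|\hat\mu-\mu|\le(8k\theta)^k$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{The Overlap Kernel}
A single $Z_j(v)$ is typically not small. It equals $-1$ at every node that walk $j$ has not listed. Lemma~\ref{lem:cancel} needs only averages over $v$ to be small, and these depend on how the neighborhoods overlap.

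\begin{definition}\label{def:R}
The \emph{overlap kernel} is
\[
K(v,w)=\sum_u\frac{P(v,u)P(w,u)}{\pi(u)}=\frac{P^2(v,w)}{\pi(w)} .
\]
Let $g(v)=\max\{1,|f(v)-\mu|\}$, and let $\nu$ be the probability distribution proportional to $g$. Define
\[
R_k(f)=\Bigl(\sum_{v,w}\nu(v)\nu(w)K(v,w)^k\Bigr)^{1/k}.
\]
If $f$ takes values in $[0,1]$, then $\nu$ is uniform. In that case $R_k(f)$ depends only on $G$, and we write $R_k$.
\end{definition}

\begin{lemma}\label{lem:moment}
Suppose that $\av{|f-\mu|}\le1$ and that the walks are independent and stationary. For every nonempty $B\subseteq[k]$, both $\mathbb E\,a_B^2$ and $\mathbb E\,c_B^2$ are at most $(16\,\trel R_k(f)/\ell)^{|B|}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\subsection{Feature Estimation}
The estimator is linear in $f$, so the condition $\av{|f-\mu|}\le1$ only fixes the unit in which the error is measured.

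\begin{theorem}\label{thm:main}
Let $G$, the seed and $k\ge1$ be arbitrary, and let $\av{|f-\mu|}\le1$.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1$. If
\[
\ell_0\ge\tmix\lceil\log_2(20k)\rceil\qquad\text{and}\qquad \ell\ge2^{16}k^3\,\trel\,R_k(f)\,\eps^{-2/k},
\]
then $|\hat\mu-\mu|\le\eps$ with probability at least $9/10$.
\item[(b)] For fixed $\ell_0$ and $\ell\to\infty$, we have $\hat\mu-\mu=O\bigl((\log\log\ell/\ell)^{k/2}\bigr)$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

Part (b) replaces the almost sure convergence in~\cite{hhs} by convergence at any prescribed polynomial rate. Part (a) is the statement that matters for cost, since a very long walk downloads the whole graph anyway. Taking the median of $O(\log(1/\eta))$ runs lowers the failure probability to $\eta$.

For $k\le2$ the bound can be expressed in familiar parameters.

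\begin{corollary}\label{cor}
We have $R_1\le\kappa$ and $R_2\le\kappa\sqrt{\tr P^4}$. Hence every $f:V\to[0,1]$ can be estimated within $\eps$, with probability $9/10$, using
\[
O\Bigl(\tmix+\trel\,\kappa\,\min\Bigl\{\frac1{\eps^2},\frac{\sqrt{\tr P^4}}{\eps}\Bigr\}\Bigr)
\]
queries. The same number of queries gives the average out-degree within relative error $\eps$.
\end{corollary}
\begin{proof}
We have $\sum_w\pi(w)K(v,w)=1$. By reversibility,
\[
\sum_{v,w}\pi(v)\pi(w)K(v,w)^2=\sum_{v,w}P^2(v,w)P^2(w,v)=\tr P^4 .
\]
So $\nu\le\gamma\pi$ implies $R_1(f)\le\gamma$ and $R_2(f)\le\gamma\sqrt{\tr P^4}$. For uniform $\nu$ we may take $\gamma=\kappa$. For $f=d_{\mathrm{out}}/\bar d$ we have $\mu=1/2$, $\av{|f-\mu|}\le1$ and $g(v)\le1+d(v)/\bar d$. Therefore $\nu\le g/n\le(\kappa+1)\pi$. Now apply Theorem~\ref{thm:main} with $k=1$ or $k=2$. By linearity, the estimator can be run on $d_{\mathrm{out}}$ itself.
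\end{proof}

For example, let $G$ be $d$-regular, and let any two distinct nodes have at most $c$ common neighbors. Each node starts at most $d^2+cd(d-1)$ closed walks of length four, so $\tr P^4\le(1+c)n/d^2$. The cost after burn-in is then $O(\trel\sqrt{cn}/(d\eps))$. For bounded $c$ and $\trel$, this beats the square-root rate once the budget exceeds order $n/d^2$. Listing a constant fraction of the nodes takes at least order $n/d$ queries.

\section{Optimality}
We now compare Theorem~\ref{thm:main} with arbitrary crawlers and with the method of~\cite{hhs}. We use the following consequence of the eigenvalue bounds for random regular graphs in~\cite{cgj,ty}. There is an absolute constant $C_0$ such that, for every sufficiently large even $d$ and every $n\ge2d$, some simple $d$-regular graph on $n$ nodes has all nontrivial adjacency eigenvalues at most $C_0\sqrt d$ in absolute value. We call it an \emph{$(n,d)$-expander}, and we take $d$ large enough that $C_0\sqrt d\le d/2$.

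In such a graph, $K=nP^2$ differs from the all-ones matrix by a matrix of operator norm at most $C_0^2n/d$. Each row of the difference has $\ell_2$ norm, and hence $\ell_k$ norm for $k\ge2$, at most $C_0^2n/d$. Thus
\begin{equation}\label{eq:exp}
\trel\le2,\qquad R_k\le1+C_0^2\,n^{1-1/k}/d\qquad(k\ge2).
\end{equation}

\subsection{Lower Bounds for Arbitrary Crawlers}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $k\ge2$, let $d$ be even with $C\le d\le n/2$, and let
\[
0<\eps\le1,\qquad 1\le\kappa_0\le\min\{t,d\},\qquad R\ge1+n^{1-1/k}/d .
\]
Put $b^*=t\min\{\kappa_0\eps^{-2},R\eps^{-2/k}\}$, and assume $t/\eps\le b^*\le n/d$. Consider the connected graphs with between $n$ and $Cn$ nodes, average degree between $d/C$ and $Cd$, and
\[
\trel\le Ct,\qquad R_1\le C\kappa_0,\qquad R_k\le CR .
\]
For every randomized adaptive crawler that makes at most $b^*/100$ queries, there are such a graph, a seed and $f:V\to\{0,1\}$ on which its error exceeds $\eps/250$ with probability more than $1/3$.
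\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

On this class, the better of the estimators of orders $1$ and $k$ reaches error $\eps/250$ with $O(k^4b^*)$ queries after burn-in. So the dependence on $t$, $R$ and $\eps$ is simultaneously optimal. The condition $b^*\le n/d$ says that $b^*$ lists of length $d$ have at most $n$ entries in total. The condition $b^*\ge t/\eps$ is automatic when $k=2$. For larger $k$, the exponent of $\eps$ is also optimal when $\trel$ and $R_k$ are bounded.

\begin{theorem}\label{thm:exp}
Fix $k\ge2$. For all small $\eps$, there is a regular graph with $\trel\le2$ and $R_k\le1+C_0^2$ on which every crawler needs $\Omega(\eps^{-2/k})$ queries to estimate each $f:V\to\{0,1\}$ within $\eps/20$ with probability $2/3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Comparison with Existing Methods}
The estimator of~\cite{hhs} keeps the square-root rate even when $\trel$ and $R_k$ are bounded. Fix $k\ge2$. Let $G$ be the tensor product of the 5-cycle with an $(n_0,d)$-expander, where $d\asymp n_0^{1-1/k}$. Transition matrices and overlap kernels tensorize, so~\eqref{eq:exp} and the eigenvalue bound give $\trel=O(1)$ and $R_k=O(1)$. At cycle coordinate $i$, let $f=(1+\cos(2\pi i/5))/2$. Then $f-\mu$ has variance $1/8$ and is an eigenfunction of $P$ with eigenvalue $\lambda=\cos(2\pi/5)>0$.

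On this graph the estimator of~\cite{hhs} is the plain average of its samples. Its law after $b$ transitions does not depend on the expander. Given the walk, the sum of $f-\mu$ over the samples has conditional mean
\[
\Bigl(1+\frac{\lambda\alpha}{1-\alpha}\Bigr)\sum_{s<b}\bigl(f(X_s)-\mu\bigr).
\]
In stationarity, the sum therefore has variance at least $\lambda^2b/(8(1-\alpha)^2)$. The number of samples is asymptotic to $b/(1-\alpha)$. By the Markov chain central limit theorem, $\sqrt b$ times the error is asymptotically normal with variance at least $\lambda^2/8$, for every fixed $\alpha$.

Now take $n_0\asymp\eps^{-5k}$. With probability tending to one, $\eps^{-2}$ transitions visit distinct nodes, so each costs a query. Their lists cover an $O(\eps^3)$ fraction of the graph. The method of~\cite{hhs} thus takes order $\eps^{-2}$ queries to reach error $\eps$. Since $\tmix=O(\log n_0)$, Algorithm~\ref{alg} takes $O(\eps^{-2/k})$.

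\subsection{Discussion}
The gain requires overlapping lists. On a bounded-degree graph, $R_2$ has order $\sqrt n$ and the higher-order bounds save nothing. Theorem~\ref{thm:lower} shows that some dependence of this kind is unavoidable. Since $R_k$ is nondecreasing in $k$, the best order depends on the graph and on the budget.

A poor choice of $k$ can be made harmless when $f\in[0,1]$ and a bound on $\trel\kappa$ is known. Theorem~\ref{thm:main} with $k=1$ gives a confidence interval of radius $\eps_1=O(\sqrt{\trel\kappa/\ell})$ around $\hat\mu_{\{1\}}$. Project $\hat\mu$ onto this interval. Whenever the interval contains $\mu$, the resulting error is at most $\min\{|\hat\mu-\mu|,2\eps_1\}$.

Our results are theoretical. We have not optimized the constants or run experiments, and the lower bounds do not address the burn-in term.

\section{Related Work}
Dasgupta, Kumar and Sivakumar~\cite{dks} studied estimation from neighbors' properties with independently sampled nodes. Wang et al.~\cite{wang} and Hasegawa et al.~\cite{hhs} treated random walks, and these two papers are the closest to ours. Chierichetti et al.~\cite{cdkls} and Chierichetti and Haddadan~\cite{ch} studied query complexity in terms of mixing time and average degree. Ben-Eliezer et al.~\cite{beof} reduced the amortized cost of uniform samples on core--periphery networks. An average of independent uniform samples still has the square-root rate. Our lower bound borrows from~\cite{ch} the idea of attaching hidden parts to an expander. Here these parts must also be invisible in the neighbors' degrees, and must keep $R_k$ small.

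Overlaps between samples are the basis of capture--recapture estimation. They have been used to estimate the size of a graph through common neighbors~\cite{hk} and through intersections of walks~\cite{bop}. Collisions also give a $1/\eps$ dependence when estimating a sum from $O(\sqrt n/\eps)$ weighted samples~\cite{bt}. Signed weights for repeatedly observed objects go back to Goodman~\cite{goodman}. Klusowski and Wu~\cite{kw} use such weights to reduce correlations when counting edges under independent neighborhood sampling with a known rate.

In continuous spaces, products of errors underlie higher-order influence functions~\cite{robins}, and smoothness yields Monte Carlo rates faster than the square root~\cite{dp,ogc}. Our method shares the principle of multiplying errors. It assumes no smoothness of $f$, uses dependent samples, and needs no normalizing constant.

\section{Conclusion}
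Inclusion--exclusion over the neighbor lists of $k$ random walks estimates a node average with $O(k^4\trel R_k\eps^{-2/k})$ queries after burn-in. Neighbors' properties can therefore lower the exponent of $1/\eps$, and our lower bounds show that the exponent obtained is the right one. Choosing $k$ from the data and testing the estimator on real OSNs remain open.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
We first prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
Note that $a_\emptyset=0$ and $c_\emptyset=1$. For $z\in\mathbb C^k$, let
\[
F(z)=\frac{\av{(f-\mu)\prod_j(1+z_jZ_j)}}{\av{\prod_j(1+z_jZ_j)}}
=\frac{\sum_{B\ne\emptyset}a_B\prod_{j\in B}z_j}{1+\sum_{B\ne\emptyset}c_B\prod_{j\in B}z_j}.
\]
Put $\rho=1/(4k\theta)\ge2$. If $|z_j|\le\rho$ for all $j$, each sum over $B\ne\emptyset$ has modulus at most
\[
(1+\theta\rho)^k-1\le e^{1/4}-1<1/2 .
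\]
So $F$ is holomorphic near this closed polydisc and $|F|\le1$ on it. By Cauchy's estimates, its Taylor series $\sum_\beta F_\beta z^\beta$ satisfies $|F_\beta|\le\rho^{-(\beta_1+\dots+\beta_k)}$.

Let $\mathbf 1_J$ be the indicator vector of $J$. The denominator of $F$ is nonzero at $\mathbf 1_J$, so $F(\mathbf 1_J)=\hat\mu_J-\mu$ for $J\ne\emptyset$. Also $F(0)=0$ and $\sum_{J\ne\emptyset}(-1)^{|J|+1}=1$. Hence
\[
\hat\mu-\mu=-\sum_{J\subseteq[k]}(-1)^{|J|}F(\mathbf 1_J).
\]
Applied to a monomial $z^\beta$, the alternating sum gives $0$ if some $\beta_j=0$, and $(-1)^k$ otherwise. Therefore
\[
|\hat\mu-\mu|\le\Bigl(\sum_{i\ge1}\rho^{-i}\Bigr)^k=(\rho-1)^{-k}\le(2/\rho)^k=(8k\theta)^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
We have $Y_j(v)=\frac1\ell\sum_sP(X_{j,s},v)/\pi(v)$, so $\mathbb E\,Z_j=0$. Let $\Sigma(v,w)=\mathbb E\,Z_j(v)Z_j(w)$, which does not depend on $j$. For any $\psi:V\to\mathbb R$, reversibility gives
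\[
\sum_v\psi(v)Y_j(v)=\frac1\ell\sum_sh(X_{j,s}),\qquad h(u)=\frac1{\pi(u)}\sum_v\psi(v)P(v,u).
\]
Since $\sum_u\pi(u)h(u)^2=\psi^{\mathsf T}K\psi$, Theorem~\ref{thm:basic}(b) shows that
\[
0\preceq\Sigma\preceq S,\qquad\text{where } S=(4\trel/\ell)K .
\]
Let $r=|B|$, and let $\circ$ denote the entrywise product. Entrywise products of positive semidefinite matrices are positive semidefinite, by the Schur product theorem. Hence
\[
S^{\circ r}-\Sigma^{\circ r}=\sum_{i=0}^{r-1}(S-\Sigma)\circ S^{\circ i}\circ\Sigma^{\circ(r-1-i)}\succeq0 .
\]
Take $\psi=f-\mu$ or $\psi=1$. In both cases $|\psi|\le g$. The walks are independent and $K$ has nonnegative entries, so
\[
\mathbb E\Bigl\langle\psi\prod_{j\in B}Z_j\Bigr\rangle^2
=\frac{\psi^{\mathsf T}\Sigma^{\circ r}\psi}{n^2}
\le\frac{\psi^{\mathsf T}S^{\circ r}\psi}{n^2}
\le\frac{g^{\mathsf T}S^{\circ r}g}{n^2}
=\av g^2\Bigl(\frac{4\trel R_r(f)}{\ell}\Bigr)^r .
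\]
Finally, $\av g^2\le4\le4^r$, and $R_r(f)\le R_k(f)$ by Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Theorem~\ref{thm:basic}(a), the joint law of the $k$ walks from time $\ell_0$ onward is within $1/20$ in total variation of the law of $k$ independent stationary walks. It remains to bound the failure probability for stationary walks by $1/20$.

Put $\theta=\eps^{1/k}/(8k)$. The assumption on $\ell$ gives
\[
x:=\frac{16\,\trel R_k(f)}{\ell\,\theta^2}\le\frac1{64k}.
\]
By Lemma~\ref{lem:moment} and Markov's inequality, the hypothesis of Lemma~\ref{lem:cancel} fails with probability at most
\[
2\sum_{B\ne\emptyset}x^{|B|}=2\bigl((1+x)^k-1\bigr)\le2(e^{1/64}-1)<\frac1{20}.
\]
When it holds, $|\hat\mu-\mu|\le(8k\theta)^k=\eps$.

(b) By Theorem~\ref{thm:basic}(c), $\max_{j,v}|Z_j(v)|=O(\sqrt{\log\log\ell/\ell})$ almost surely. Any $\theta\ge\max_vg(v)\cdot\max_{j,v}|Z_j(v)|$ satisfies $|a_B|,|c_B|\le\theta^{|B|}$ for all nonempty $B$. So for all large $\ell$, Lemma~\ref{lem:cancel} applies with $\theta=O(\sqrt{\log\log\ell/\ell})$.
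\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:exp}}\label{app:lower}
Both proofs use a random instance, so it suffices to consider deterministic crawlers. We need one elementary lemma.

\begin{lemma}\label{lem:bin}
If $T$ is a sum of $u\ge1$ independent fair bits, then $\Pr[\,|T-x|>\sqrt u/8\,]\ge1/2$ for every real $x$.
\end{lemma}
\begin{proof}
Each value of $T$ has probability at most $\min\{1/2,1/\sqrt u\}$. A closed interval of length $\sqrt u/4$ contains at most one integer if $u<16$, and at most $\sqrt u/2$ integers otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Take an $(n,d)$-expander with $n=\lceil\eps^{-2}\rceil$ and $n^{1-1/k}\le d\le n^{1-1/k}+2$. By~\eqref{eq:exp}, it has the stated parameters. Let the values of $f$ be independent fair bits. After $\lfloor n/(2d+2)\rfloor=\Omega(\eps^{-2/k})$ queries, at least $n/2$ bits are unseen. Given the answers, they are still independent and fair. By Lemma~\ref{lem:bin}, the error exceeds $\sqrt{n/2}/(8n)\ge\eps/20$ with probability at least $1/2$.
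\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
All implied constants below are absolute. Put $\kappa_1=\min\{\kappa_0,\eps b^*/t\}$ and $q=b^*/(t\kappa_1)$. The hypotheses give
\[
1\le\kappa_1\le\min\{t,d\},\qquad \eps^{-1}\le q\le\eps^{-2},\qquad \kappa_1q\,\eps^{2/k}\le R .
\]
Define
\[
L=\lceil\eps^2q^2\rceil,\quad \delta=\lceil d/\kappa_1\rceil,\quad p=\lceil n/b^*\rceil,\quad r=\lceil tn/b^*\rceil,\quad s=\lceil n/q\rceil,\quad e_0=nd/b^* .
\]
Each rounding changes its argument by a factor of at most 2. We have $\delta\le d\le p\le r\le s$, $Ls\le4n$ and $Ls^2\le8\eps^2n^2$.

\medskip\noindent\emph{(i) Construction.}
The \emph{core} is a fixed $(n+Lp,d)$-expander, and the seed is a fixed core node. A uniformly random bijection assigns the core nodes to $n+Lp$ \emph{slots}. There are $n$ ordinary slots, and $p$ slots for each of $L$ \emph{gadgets}.

Add $n$ \emph{decoy} nodes. Index both the ordinary slots and the decoys by the nodes of a fixed $(n,d)$-expander $H$. Join the core node in ordinary slot $x$ to decoy $y$ whenever $xy$ is an edge of $H$.

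For each gadget, let $U_0$ be the set of $p$ core nodes in its slots. Add new layers $U_1,U_2,U_3,U_4$ of sizes $d,r,\delta,s$, and join consecutive layers $U_{i-1},U_i$ completely. Call the nodes of $U_1,\dots,U_4$ \emph{inner}, and call core nodes and decoys \emph{outer}. Each gadget draws an independent fair bit, which is the value of $f$ on its layer $U_4$. Elsewhere $f=0$.

Core nodes have degree $2d$ and decoys have degree $d$. The four inner layers have degrees $p+r$, $d+\delta$, $r+s$ and $\delta$. The number $n'$ of nodes lies in $[2n,22n]$, and $M=\Theta(nd)$. The minimum degree is $\delta$, so $R_1\le\kappa=O(\kappa_0)$.

The four links of a gadget have $pd$, $rd$, $r\delta$ and $s\delta$ edges. Since $\kappa_1\le t$, each of these numbers lies in $[e_0,4te_0]$. Moreover, $rd\ge te_0$ and $s\delta\ge te_0$.

\medskip\noindent\emph{(ii) Relaxation time.}
Let $\mathcal E(h)$ be the sum of $(h(u)-h(v))^2$ over all edges. By the variational formula for $\lambda_2$, it suffices to prove $\sum_vd(v)h(v)^2=O(t)\,\mathcal E(h)$ for every $h$ with mean zero on the core. Expansion of the core gives
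\begin{equation}\label{eq:core}
d\sum_{v\in\mathrm{core}}h(v)^2\le2\,\mathcal E(h).
\end{equation}
Consider a biregular bipartite link with $e'$ edges between sets $U$ and $U'$, and let $\mathcal E'$ be its contribution to $\mathcal E(h)$. Averaging $h(v)^2\le2h(u)^2+2(h(u)-h(v))^2$ over its edges gives
\[
\operatorname{avg}_{U'}h^2\le2\operatorname{avg}_Uh^2+2\mathcal E'/e' .
\]
Applied to the decoy link, this and~\eqref{eq:core} show that the decoys contribute $O(\mathcal E(h))$.

Let $\mathcal E_i$ be the contribution of the four links of gadget $i$. Applying the inequality along these links bounds the average of $h^2$ on each inner layer by $16\operatorname{avg}_{U_0}h^2+16\mathcal E_i/e_0$. Each inner layer has total degree at most $8te_0$, and $e_0\le pd$. So the inner nodes of gadget $i$ contribute at most
\[
512\,t\Bigl(d\sum_{v\in U_0}h(v)^2+\mathcal E_i\Bigr).
\]
The sets $U_0$ of different gadgets are disjoint. Summing over $i$ and using~\eqref{eq:core} gives $\trel=O(t)$.

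\medskip\noindent\emph{(iii) Overlap norm.}
Put $\Lambda=M/(te_0)=\Theta(\kappa_1q)$. By the list of degrees in (i), every edge $uv$ with $v$ inner satisfies $d(u)d(v)\ge te_0$. Hence, for inner $v$ and any $w$,
\[
K(v,w)\le\max_u\frac{P(v,u)}{\pi(u)}\le\Lambda .
\]
Fix an inner node $v$. The kernel $K(v,w)$ vanishes at inner nodes $w$ of other gadgets. Its sum over the inner nodes of the same gadget is at most $4s\Lambda$. Outer nodes have degree at least $d$, so its sum over them is at most $M/d=O(n)=O(s\Lambda)$. Thus $\sum_wK(v,w)^k=O(s)\Lambda^k$. There are at most $4Ls$ inner nodes, so the pairs containing an inner node contribute $O(Ls^2)\Lambda^k$ to $\sum_{v,w}K(v,w)^k$.

Two outer nodes have a common inner neighbor only if they lie in the same set $U_0$. There are $Lp^2\le Ls^2$ such ordered pairs. For each, the inner neighbors contribute $M/(4d(p+r))\le\Lambda$ to $K$. The parts of $K$ considered so far therefore have $L^k$ norm, under the uniform distribution on pairs, at most
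\[
O\bigl((Ls^2/n^2)^{1/k}\Lambda\bigr)=O(\eps^{2/k}\kappa_1q)=O(R).
\]

The rest of $K$ is entrywise at most $(M/d^3)A^2$, where $A$ is the adjacency matrix of the graph induced on the outer nodes. Write $A=A_0+W$. Here $A_0$ equals $d/(n+Lp)$ on pairs of core nodes, equals $d/n$ between core nodes in ordinary slots and decoys, and is zero elsewhere. The two expanders give $\|W\|\le2C_0\sqrt d$. The rows of $A$ sum to at most $2d$, so entrywise
\[
A^2=AA_0+A_0A-A_0^2+W^2\le4d^2/n+|W^2| .
\]
Each row of $W^2$ has $\ell_2$ norm, and hence $\ell_k$ norm, at most $4C_0^2d$. This part of $K$ thus has $L^k$ norm
\[
O(n/d^2)\cdot O\bigl(d^2/n+d\,n^{-1/k}\bigr)=O(1+n^{1-1/k}/d)=O(R).
\]
Minkowski's inequality gives $R_k=O(R)$. So every graph in the construction belongs to the stated class.

\medskip\noindent\emph{(iv) Queries.}
Tell the crawler everything except the bijection and the bits, and strengthen its queries as follows. A query to a core node reveals that node's slot. A query to a decoy reveals the occupants of its $d$ adjacent slots. When a slot of a gadget is first revealed, the gadget is \emph{opened}: its bit and the occupants of all its slots are revealed.

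An inner node cannot be seen, and so cannot be queried, before its gadget is opened. All degrees are fixed in advance, and $f=0$ on outer nodes. The true answers are therefore determined by the revealed information. Given this information, the rest of the bijection is uniform, and the bits of the unopened gadgets are independent and fair.

The crawler makes at most $b^*/100\le n/(100d)$ queries, so at least $n/2$ ordinary slots always remain unrevealed. Only a query to a core node with an unrevealed slot can open a gadget. It does so with conditional probability at most $2Lp/n\le4L/b^*$. The expected number of opened gadgets is thus at most $L/25$. By Markov's inequality, more than $L/2$ gadgets remain unopened with probability at least $0.92$.

The feature $\mu$ equals $s/n'$ times the sum of the $L$ bits. On the event just described, Lemma~\ref{lem:bin} shows that, with conditional probability at least $1/2$, the error exceeds
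\[
\frac s{n'}\cdot\frac{\sqrt{L/2}}8\ge\frac1{22q}\cdot\frac{\eps q}{8\sqrt2}>\frac\eps{250}.
\]
The crawler therefore fails with probability at least $0.46>1/3$.
\end{proof}

\end{document}
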